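# The Limits of Providing Individual Representation Whenever Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee provides *individual representation (IR)* if every member of every ℓ-cohesive group of voters approves at least ℓ winners. Such committees need not exist, and Brill, Israel, Micha, and Peters asked for voting rules that provide IR, at least approximately, whenever it is attainable. Assuming the Exponential Time Hypothesis (ETH), we show that no polynomial-time rule does so, and we find the threshold for what such rules can guarantee instead. Fix a distribution of utilities among the members of an ℓ-cohesive group, measured in units of ℓ, and let ℓ be large. If its harmonic mean is below 1, local-search PAV prevents it in every election. We prove that if its harmonic mean is above 1, then no deterministic, single-valued polynomial-time rule prevents it, even on elections that admit an IR committee. The same threshold holds, without complexity assumptions, for rules that provide core stability or PJR+. Under ETH, every polynomial-time rule also sometimes gives no representative to a voter entitled to all but a constant number of seats, although an IR committee exists. Finally, on voter interval profiles, an α-approximation of IR (up to an additive constant) can always be combined with a γ-approximation of the core if and only if α ≥ 2 and 1/α + 1/γ ≤ 1.

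## 1 Introduction

In an approval-based committee election, $n$ voters say which candidates they approve, and $k$ candidates are selected. A main goal is proportionality (Lackner and Skowron, 2023). A group of $\ell n/k$ voters who agree on $\ell$ candidates is called $\ell$-cohesive and is thought to deserve $\ell$ representatives.

The standard axioms address such a group as a whole. Extended justified representation (EJR) is met as soon as one member approves $\ell$ winners (Aziz et al., 2017), and the proportionality degree measures the average member (Skowron, 2021). Proportional Approval Voting (PAV) and its polynomial-time local-search variant give a finer guarantee (Aziz et al., 2018): roughly, the *harmonic mean* of the members' utilities is at least $\ell$.[^1] All of these allow a part of the group to be left far behind.

Brill et al. (2022) therefore proposed *individual representation (IR)*, which asks for $\ell$ representatives for every member. They showed that some elections admit no nontrivial approximation of IR. In their experiments, however, IR committees often exist, and the common rules can miss them. Their paper closes by asking for natural rules that deliver IR, or an approximation of it, in those elections where this can be done. For the case $\ell=1$, the question goes back to Aziz et al. (2017).

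Existing hardness results do not settle this question. Deciding whether an IR committee exists is NP-hard (Brill et al., 2022), and Ai and Tao (2026) study the complexity of that problem further. Chingoma et al. (2026) show hardness of an optimization version for $\ell=1$. These results leave room for an efficient rule that, whenever IR is attainable, gives every voter half of her claim, rounded down, or gives nearly $\ell$ representatives to 99% of every large cohesive group.

In this paper, we show that the existence of an IR committee does not help efficient rules. Our main result (Theorem 1) covers all guarantees that exclude a distribution of utilities, scaled by $\ell$, within $\ell$-cohesive groups. Under ETH, for large $\ell$ and apart from a boundary case, the distributions that a deterministic, single-valued polynomial-time rule can exclude on elections admitting IR are exactly those that local-search PAV excludes on all elections. For example, such a rule cannot promise the worst-off tenth of a group more than about $\ell/10$ representatives, which is the bound that follows from EJR. Unlimited running time does not move the threshold if the rule must provide core stability or PJR+.[^2]

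The computational lower bound works by hiding which group is cohesive. We then show that revealing the voters' claims is not enough: under ETH, a voter with a claim of $k-O(1)$ seats may still receive nothing. This second obstacle needs a large electorate, since known claims that are jointly attainable can be met up to a factor close to 1 and an additive $O(\log n)$. Finally, we turn to voter interval profiles, where we determine the exact trade-off between approximate IR and approximate core stability and attain it with a simple rule.

[^1]: Gölz and Yaghoubizade (2026) call the underlying inequality *bounded PAV improvement*. Skowron (2026) discusses its reading as a harmonic mean.

[^2]: Dong and Peters (2026) show that every proportionality notion satisfying four mild conditions implies PJR+.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. An *election* consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, an approval set $A_i\subseteq C$ for each voter $i$, and a committee size $k\in[m]$. A *committee* is a set of $k$ candidates. The *utility* of voter $i$ for $T\subseteq C$ is $u_i(T)=|A_i\cap T|$. A *rule* deterministically maps each election to one committee, so tie-breaking is part of the rule.

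A group $V\subseteq N$ is *$\ell$-cohesive* if $|V|\ge \ell n/k$ and its members approve at least $\ell$ common candidates. The next two notions are due to Brill and Peters (2023) and Aziz et al. (2017), respectively.

**Definition 1.** A committee $W$ provides

- *PJR+* if, for every $\ell\in[k]$, any group of at least $\ell n/k$ voters with a commonly approved candidate outside $W$ approves at least $\ell$ members of $W$ in total;
- *core stability* if there are no nonempty $V\subseteq N$ and $T\subseteq C$ with $|V|\ge |T|\,n/k$ and $u_i(T)>u_i(W)$ for all $i\in V$.

For $\gamma\ge1$, *$\gamma$-core stability* is defined in the same way with $|V|\ge\gamma|T|\,n/k$.

**Definition 2** (Brill et al., 2022)**.** The *claim* $f_i$ of voter $i$ is the largest $\ell\ge 0$ such that $i$ belongs to an $\ell$-cohesive group. A committee $W$ provides *$(\alpha,\beta)$-IR* if $\alpha\,u_i(W)+\beta\ge f_i$ for all $i$. It provides *IR* if it provides $(1,0)$-IR.

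An *IR election* is an election that admits an IR committee.

We use the *Exponential Time Hypothesis (ETH)* in the following form: there is $c_0>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{c_0\nu})$. This is equivalent to the usual form (Impagliazzo et al., 2001). Clauses may have fewer than three literals.

## 3 Guarantees on IR Elections

We describe a guarantee for cohesive groups by the outcomes that it rules out.

**Definition 3.** A *pattern* $\pi$ is a list of pairs $(\rho_1,x_1),\dots,(\rho_r,x_r)$ of positive rationals with $\sum_j\rho_j=1$. Its *harmonic mean* is
$$H(\pi)=\Big(\sum_{j}\rho_j/x_j\Big)^{-1}.$$
A committee $W$ *exhibits $\pi$ at level $\ell$* if some $\ell$-cohesive group contains disjoint sets $V_1,\dots,V_r$ such that, for all $j$,
$$|V_j|\ge\rho_j\,\ell n/k\qquad\text{and}\qquad u_i(W)\le x_j\ell\ \text{ for all } i\in V_j .$$
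A rule *excludes $\pi$* on a class of elections if there is $\ell_0$ such that, on this class, its committees never exhibit $\pi$ at a level $\ell\ge\ell_0$.

A rule that selects an IR committee whenever one exists excludes, on IR elections, every pattern with $\min_j x_j<1$. Such patterns can have an arbitrarily large harmonic mean.

**Theorem 1.** *Let $\pi$ be a pattern.*

*(a) If $H(\pi)<1$, then local-search PAV excludes $\pi$ on all elections. So does a polynomial-time rule that always provides core stability and PJR+.*

*(b) If $H(\pi)>1$, then no rule that always provides PJR+, and no rule that always provides core stability, excludes $\pi$ on IR elections.*

*(c) If $H(\pi)>1$ and ETH holds, then no polynomial-time rule excludes $\pi$ on IR elections.*

Part (a) follows from known results; our contribution lies in (b) and (c). The three parts are proved in Sections 3.1 to 3.3.

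**Corollary 2.** *Consider a rule that always provides PJR+, or always provides core stability, or (assuming ETH) runs in polynomial time. Let $0<\rho<x<1$ be rational. For arbitrarily large $\ell$, there is an IR election in which at least $\rho\ell n/k$ members of an $\ell$-cohesive group receive utility at most $x\ell$. In particular, there are no constants $\alpha,\beta$ for which the rule provides $(\alpha,\beta)$-IR on all IR elections.*

*Proof.* The pattern $(\rho,x),(1-\rho,X)$ has harmonic mean above 1 when $X$ is large. For the last statement, choose $x<1/\alpha$. ∎

The condition $x>\rho$ cannot be replaced by any smaller bound. Any $\rho\ell n/k$ members of the group are $\lfloor\rho\ell\rfloor$-cohesive, so EJR gives one of them $\lfloor\rho\ell\rfloor$ representatives.

### 3.1 Rules Meeting the Threshold

The PAV score of a set $W$ is $\sum_i(1+\frac12+\dots+\frac1{u_i(W)})$. *Local-search PAV* (Aziz et al., 2018) exchanges a winner for an unelected candidate as long as this raises the score by a fixed amount, which we take to be $n/(k(k+1))$. It stops after polynomially many steps, and its committee $W$ satisfies
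$$\sum_{i:\,c\in A_i}\frac1{u_i(W)+1}<\frac nk\qquad\text{for all }c\notin W. \tag{1}$$
We recall the reason. The left side is the gain from adding $c$. The losses from deleting the individual members of $W\cup\{c\}$ sum to at most $n$, so one of them is at most $n/(k+1)$. If (1) failed, a further exchange would be possible.

*Proof of Theorem 1(a).* Let $W$ satisfy (1) and exhibit $\pi$ at level $\ell$. Since $H(\pi)<1$, some $x_j$ is below 1. Hence one of the group's common candidates is unelected, and (1) gives
$$\sum_j\frac{\rho_j\ell}{x_j\ell+1}<1 .$$
The left side tends to $1/H(\pi)>1$, so $\ell$ is bounded in terms of $\pi$.

Becker et al. (2026) compute in polynomial time a core-stable committee $W$ for which there are numbers $r_i\ge1/(u_i(W)+1)$ whose sum over the supporters of any unelected candidate is below $n/k$. This committee satisfies (1) as well. Finally, (1) implies PJR+, because a violating group has at least $\ell n/k$ members with $u_i(W)+1\le\ell$. ∎

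### 3.2 Relation to Group Proportionality Axioms

Both lower bounds use two constructions. The first extends the example of Brill et al. (2022) in which many voters with disjoint ballots base their claims on the same supporters.

A *grid* consists of positive integers $a_1,\dots,a_r$ and positive rationals $w_1,\dots,w_r$ with $\sum_j a_jw_j<1$. We write
$$\sigma=\sum_j a_jw_j,\qquad \lambda=\sum_j w_j,\qquad P=\prod_j a_j .$$
The *parties* of the grid are the $P$ tuples $p\in[a_1]\times\dots\times[a_r]$. Our elections will contain disjoint blocks of voters $B_{j,b}$, for $j\in[r]$ and $b\in[a_j]$. Candidates of party $p$ will be approved only within its *base* $B(p)=\bigcup_j B_{j,p_j}$.

**Observation 3.** *Suppose that a committee contains at most $\kappa$ party candidates. Then there is a party $p^*$ such that, for every $j$, each voter in $B_{j,p^*_j}$ approves at most $\kappa/a_j$ of them.*

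*Proof.* For each $j$, let $p^*_j$ be a value $b\in[a_j]$ for which the parties with $p_j=b$ hold the fewest seats in total. ∎

We call the party $p^*$ found in this way *neglected*.

**Lemma 4.** *If $H(\pi)>1$, then there are a grid and $\varepsilon>0$ with $w_j=\lambda\rho_j$ and $1/a_j+\varepsilon\le\lambda x_j$ for all $j$.*

*Proof.* Choose rationals $\theta$ and $\lambda$ with $1/H(\pi)<\theta<1$ and $0<\lambda<1-1/(\theta H(\pi))$. Put $w_j=\lambda\rho_j$ and $a_j=\lceil 1/(\theta\lambda x_j)\rceil$. Then $\sigma\le 1/(\theta H(\pi))+\lambda<1$ and $1/a_j\le\theta\lambda x_j$. Take $\varepsilon=(1-\theta)\lambda\min_jx_j$. ∎

The second construction gives voters high utility without giving them large claims. A profile with $n'$ voters and $m'$ candidates is *$(z,\delta)$-diffuse* if

- each voter approves exactly $(1-1/z)m'$ candidates, and each candidate has exactly $(1-1/z)n'$ supporters;
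- every set of at least $\delta m'$ candidates is approved in its entirety by fewer than $\delta n'$ voters.

**Lemma 5.** *For every integer $z\ge2$ and every $\delta>0$, there is $M$ such that a $(z,\delta)$-diffuse profile exists, and can be built in polynomial time, whenever $n'$ and $m'$ are positive multiples of $M$.*

*Proof.* Choose a positive integer $g$ with $e^{-\delta g}<\delta$, and let $M=gz^g$. Split the voters equally among the vectors $v\in[z]^g$, and the candidates equally among the classes $(j,b)\in[g]\times[z]$. A voter with vector $v$ approves the class $(j,b)$ if and only if $v_j\ne b$. The first property is immediate.

A set of at least $\delta m'$ candidates meets at least $\delta gz$ classes. If $c_j$ of these have first coordinate $j$, then the fraction of voters approving the whole set is
$$\prod_j(1-c_j/z)\le(1-1/z)^{\sum_jc_j}\le e^{-\delta g}<\delta. \qquad ∎$$

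*Proof of Theorem 1(b).* Take the grid of Lemma 4 and an integer $z\ge\max\{4,\,2P/(1-\sigma)\}$. Let $\kappa$ be an arbitrarily large integer such that all $w_j\kappa$ are integers and a $(z,\frac14)$-diffuse profile with $L=2P\kappa$ voters and $L$ candidates exists. The election has two parts with no approvals between them.

- In the *inner* part, block $B_{j,b}$ has $w_j\kappa$ voters. Each party has $\lambda\kappa$ candidates, all approved by its entire base.
- The *outer* part is the diffuse profile.

Set $k=n=\sigma\kappa+L$. Note that $m\ge k$, because $P\lambda\ge\sigma$.

This is an IR election. Indeed, select all $P\lambda\kappa\le L/2$ inner candidates and any $L/2$ outer candidates, and fill the remaining seats arbitrarily. Inner voters then have all their approved candidates elected. Outer voters have utility at least $L/2-L/z\ge L/4$, and their claims are below $L/4$ by diffuseness.

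Now suppose that a committee $W$ contains fewer than $(1-1/z)L$ outer candidates. Then the supporters of any unelected outer candidate witness a violation of PJR+. Moreover, all $L$ outer voters strictly prefer the set of all $L$ outer candidates to $W$, which violates core stability.

Hence a committee providing either axiom has at most $\sigma\kappa+L/z\le\kappa$ inner candidates. Let $p^*$ be a neglected party and $\ell=\lambda\kappa$. The base $B(p^*)$ is $\ell$-cohesive. Its $j$-th block has $\rho_j\ell$ voters, each with utility at most $\kappa/a_j\le x_j\ell$. So the committee exhibits $\pi$ at level $\ell$. ∎

### 3.3 Computational Complexity

For part (c), we attach a formula to each party of a grid so that most of its base is cohesive exactly when the formula is satisfiable. If only one formula is satisfiable, an IR committee exists. A good rule must then avoid neglecting the corresponding party. Since every committee neglects some party, the rule tells us a formula that can safely be discarded.

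We start from the hardness of Densest $k$-Subgraph. The following is the constant-gap case of the reduction by which Manurangsi (2017) proves his Theorem 1.

**Theorem 6** (Manurangsi, 2017)**.** *For every $\eta>0$, there is a deterministic algorithm that maps a 3-CNF formula $\varphi$ with at most $\nu$ clauses, in time $2^{o(\nu)}$, to a graph $G$ and an integer $s$ with $2\le s\le|V(G)|$ such that the following holds. If $\varphi$ is satisfiable, $G$ has a clique of size $s$. Otherwise, every $s$ vertices of $G$ span at most $\eta\binom s2$ edges.*

The clique may be a vanishing fraction of the graph, whereas we need a cohesive group that contains almost all of a base. Hashing bridges this difference.

**Lemma 7.** *Fix $P\in\mathbb N$ and a rational $\delta\in(0,1)$. Given $P$ formulas $\varphi_p$ in 3-CNF with at most $\nu$ clauses each, one can compute in time $2^{o(\nu)}$ a set $\Omega$ of* labels *with the following property. For any $k\ge|\Omega|$, one can construct in time $2^{o(\nu)}\,\mathrm{poly}(k)$ disjoint sets $C_p$ of at most $k|\Omega|$ candidates each, and an approval set for every label, such that:*

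*(i) if $\varphi_p$ is satisfiable, some $k$ candidates of $C_p$ are commonly approved by at least $(1-\delta)|\Omega|$ labels;*

*(ii) otherwise, every set of at least $\delta k$ candidates of $C_p$ is commonly approved by fewer than $\delta|\Omega|$ labels.*

*Proof.* Apply Theorem 6 with $\eta=\delta^5/25$ to obtain pairs $(G_p,s_p)$. Let $q$ be the smallest prime that is at least $|V(G_p)|/\delta$ for all $p$. Let $\Omega=\mathbb Z_q^2$, and identify each vertex set with a subset of $\mathbb Z_q$.

Fix $p$ and drop the index. Let $d=\lfloor\delta q/s\rfloor\ge1$, so that $\delta/(2s)\le d/q\le\delta/s$. Say that the label $(a,b)$ *rejects* the vertex $v$ if $av+b \bmod q$ lies in $\{0,\dots,d-1\}$. A uniformly random label rejects each vertex with probability $d/q$, and these events are pairwise independent.

For every edge, $C_p$ contains $\lceil k/\binom s2\rceil$ candidates. Since $k\ge q^2\ge\binom s2$, this number is at most $2k/\binom s2$, and $|C_p|\le kq^2$. A label approves the candidates of an edge if and only if it rejects neither endpoint.

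If $\varphi$ is satisfiable, the edges of an $s$-clique yield at least $k$ candidates. At most a fraction $sd/q\le\delta$ of the labels rejects a vertex of the clique. This proves (i).

Suppose that $\varphi$ is unsatisfiable, and take at least $\delta k$ candidates. They come from at least $\frac\delta2\binom s2>\eta\binom s2$ edges, so the set $Z$ of their endpoints has more than $s$ elements. Averaging over the $s$-subsets of $Z$ shows that $Z$ spans at most $\eta\binom{|Z|}2$ edges. Therefore
$$\frac{\eta|Z|^2}2\ge\frac\delta2\binom s2\ge\frac{\delta s^2}8,\qquad\text{so}\qquad |Z|\ge\frac{5s}{2\delta^2}.$$
The number of vertices of $Z$ rejected by a random label has mean $\mu=|Z|d/q\ge5/(4\delta)$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu<\delta$. This proves (ii). ∎

**Theorem 8.** *Assume ETH. Fix a grid, $\varepsilon>0$, and a polynomial-time rule. For arbitrarily large $k$, there is an IR election with $n=k$ and $m\le k^2$ that contains disjoint sets of voters $V_1,\dots,V_r$ such that*

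- *$|V_j|=w_jk$ for all $j$, and $\bigcup_jV_j$ is $\lambda k$-cohesive;*
- *the rule gives every voter in $V_j$ utility at most $(1/a_j+\varepsilon)k$.*

*Proof.* If $P=1$, an election in which everyone approves all of $k$ candidates suffices. So let $P\ge2$, which implies $\Lambda:=\lambda/\sigma<1$. Suppose for contradiction that no such election exists for any $k\ge k_0$.

Fix an integer $z$ so large that $\delta=1/z$ and $\tau=2P\delta$ satisfy
$$1-\delta\ge\sigma,\qquad \tau\le\varepsilon,\qquad \frac{\Lambda}{1-\delta}+2\tau\le1. \tag{2}$$

**Step 1: The election.** Suppose that we are given one formula $\varphi_p$ per party, each with at most $\nu$ clauses. Apply Lemma 7, and let $n=k=K|\Omega|$. Here $K\ge\max\{k_0,2P+2\}$ is a constant, chosen so that all $w_jK$ and $w_jK/\sigma$ are integers and the divisibility conditions of Lemma 5 hold below.

Partition the voters into blocks $B_{j,b}$ of size $w_jk/\sigma$. Every base then has $\Lambda k$ voters. Give each voter a label, using all labels equally often within every block. The candidates are as follows.

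- Party $p$ has the candidates $C_p$ of Lemma 7. A voter in $B(p)$ approves those that her label approves.
- Party $p$ also has a set $D_p$ of $\Lambda k/(1-\delta)$ candidates, which forms a $(z,\delta)$-diffuse profile with the voters of $B(p)$.
- A set $F$ of $2\tau k$ candidates belongs to no party and forms a $(2,\delta)$-diffuse profile with the whole electorate.
- There are $k$ further candidates whom nobody approves.

Voters outside $B(p)$ approve nothing in $C_p\cup D_p$. By (2), the sets $D_p$ and $F$ have at most $k$ elements each. Hence $k\le m\le Pk|\Omega|+(P+2)k\le k^2$. The construction takes time $2^{o(\nu)}$.

**Step 2: If exactly one formula $\varphi_p$ is satisfiable, this is an IR election.** Let $V$ be an $\ell$-cohesive group with $\ell>\tau k$. Then $|V|>\delta n$, so more than $\delta|\Omega|$ labels occur in $V$. By Lemma 7(ii), $V$ has fewer than $\delta k$ common candidates in each $C_{p'}$ with $p'\ne p$. By diffuseness, the same holds in $F$ and in each of the $P$ sets $D_{p'}$.

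These $2P$ sets contribute fewer than $2P\delta k<\ell$ common candidates. So $V$ has a common candidate in $C_p$. It follows that $V\subseteq B(p)$ and $\ell\le\Lambda k$.

Thus voters outside $B(p)$ have claims of at most $\tau k$, and voters in $B(p)$ have claims of at most $\max\{\tau k,\Lambda k\}$. The set $F$ gives every voter utility $\tau k$, and $D_p$ gives every voter in $B(p)$ utility $\Lambda k$. By (2), $|D_p\cup F|\le k$. Any committee containing $D_p\cup F$ provides IR.

**Step 3: Discarding a formula.** Run the rule on the election, and let $p^*$ be a party neglected by its committee $W$. We claim that $\varphi_{p^*}$ is not the only satisfiable formula.

Suppose that it is. By Step 2, we have an IR election. By Lemma 7(i), some $k$ candidates of $C_{p^*}$ are commonly approved by at least $(1-\delta)w_jk/\sigma\ge w_jk$ voters of each block $B_{j,p_j^*}$. Let $V_j$ consist of exactly $w_jk$ of these voters. Then $\bigcup_jV_j$ is $\lambda k$-cohesive. A voter in $V_j$ approves at most $k/a_j$ party candidates in $W$, and only $\tau k\le\varepsilon k$ candidates of $F$. This is an election of the kind that we assumed not to exist.

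Consequently, given any $P$ formulas, we can discard one of them in time $2^{o(\nu)}$ so that, *if some formula was satisfiable, a satisfiable one remains*. Nothing is required of the rule when two or more formulas are satisfiable, since any one may then be discarded.

**Step 4: Deciding satisfiability.** We finish by pruning the self-reduction tree, as in the theory of P-selective and approximable sets (Selman, 1979; Beigel et al., 1995). Let $\varphi$ have $\nu$ clauses and hence at most $3\nu$ variables. Start with the list containing only $\varphi$. For each variable $v$ in turn, replace every formula $\psi$ in the list by $\psi\wedge v$ and $\psi\wedge\neg v$. Then, while the list has at least $P$ entries, apply Step 3 to $P$ of them.

At all times, the list contains a satisfiable formula if and only if $\varphi$ is satisfiable. At the end, every formula in the list fixes all variables and can be evaluated directly. Step 3 is used at most $3\nu P$ times, on formulas with at most $4\nu$ clauses. The total time is $2^{o(\nu)}$, contradicting ETH. ∎

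*Proof of Theorem 1(c).* Apply Theorem 8 to the grid and the $\varepsilon$ of Lemma 4, and let $\ell=\lambda k$. Then $|V_j|=\rho_j\ell n/k$, and voters in $V_j$ have utility at most $x_j\ell$. So the rule exhibits $\pi$ at arbitrarily large levels. ∎

Theorem 8 also applies to groups that comprise almost the whole electorate.

**Corollary 9.** *Assume ETH. For every polynomial-time rule and every rational $\varepsilon\in(0,1)$, there are IR elections with arbitrarily large $k$, $n=k$, and $m\le k^2$ in which some voter has a claim of at least $(1-\varepsilon)k$ and receives utility at most $\varepsilon k$.*

*Proof.* Use the grid with $a_1=1$, $w_1=1-\varepsilon$, $a_2=\lceil2/\varepsilon\rceil$, and $w_2=\varepsilon/(2a_2)$. Apply Theorem 8 with error $\varepsilon/2$, and take a voter in $V_2$. ∎

### 3.4 Known Claims

The preceding proof exploits that claims are hard to estimate. One might try to avoid this by letting voters present their cohesive groups to the rule. The next theorem shows that a second, independent obstacle remains.

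**Theorem 10.** *Assume ETH. For every polynomial-time rule, there is a constant $t$ such that, for every $k>t$, there is an IR election with committee size $k$ in which some voter has claim $k-t$ and receives utility $0$. This holds even if the rule is given all claims as part of its input.*

So the rule fails $(\alpha,\beta)$-IR on IR elections for every $\alpha$ and every $\beta<k-t$. As in the hardness proof for Dominating Set by Karthik C. S. et al. (2019), candidates will hold pieces of an assignment, and voters will check small parts of these pieces. We use the information dispersal scheme of Rabin (1989), so that *any* $t+1$ pieces determine the assignment.

*Proof.* Let the rule run in time $O((nm)^c)$ with $c\ge1$. Choose $t\ge1$ such that $h=t+1$ satisfies $3c/h<c_0$, where $c_0$ is the constant of ETH. Fix $k\ge h$. Suppose that, in all IR elections with committee size $k$, the rule gives positive utility to every voter with claim $k-t$. We decide a formula $\varphi$ with $\nu$ nonempty clauses.

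**Candidates.** Fix a field $\mathbb F$ with $2^b\ge k$ elements, and distinct $e_1,\dots,e_k\in\mathbb F$. After adding dummy variables, split the variables into $L\le3\nu/(hb)+1$ *chunks* of $hb$ variables each. An assignment to a chunk is read as a polynomial over $\mathbb F$ of degree less than $h$. A full assignment is thus a tuple $(g_1,\dots,g_L)$ of such polynomials. Its *shares* are the $k$ pairs
$$\big(j,\ (g_1(e_j),\dots,g_L(e_j))\big),\qquad j\in[k].$$
The candidate set is $[k]\times\mathbb F^L$, so $m=O(2^{3\nu/h})$.

**Voters.** For $I\subseteq[L]$, the *$I$-projection* of the candidate $(j,y)$ is $(j,y|_I)$. An *$I$-solution* is an assignment to the chunks in $I$ that satisfies all clauses whose variables lie in these chunks. It has $k$ shares in $[k]\times\mathbb F^I$, defined as above.

A *test* is a pair $(I,Z)$ with $|I|\le3\binom kh$, $Z\subseteq[k]\times\mathbb F^I$, and $|Z|\le k$, such that every $I$-solution has at most $t$ of its shares in $Z$. Since $k$ is fixed, the tests can be listed in time polynomial in $\nu$. For each test, create a *test voter* who approves exactly the candidates whose $I$-projection is not in $Z$.

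Let $Y$ be the number of tests plus one. Add $(k-t)Y$ voters who approve everything, and add voters with empty ballots until $n=kY$. Fewer than $(k-t+1)n/k$ voters have nonempty ballots. Hence $f_i=\min\{|A_i|,k-t\}$ for every voter, and we can supply these claims to the rule.

**If $\varphi$ is satisfiable,** let $W$ consist of the shares of a satisfying assignment. For every $I$, this assignment restricts to an $I$-solution. So every test voter approves at least $k-t$ members of $W$. Thus $W$ provides IR, and all test voters have claim $k-t$. By assumption, the rule gives all of them positive utility.

**If $\varphi$ is unsatisfiable,** we show that every committee $W$ gives utility $0$ to some test voter. Consider each set $Q\subseteq W$ of $h$ candidates with distinct first coordinates. By interpolation, there is a unique assignment $x_Q$ whose shares include $Q$. Choose a clause violated by $x_Q$.

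Let $I$ be the set of chunks that meet a chosen clause, so $|I|\le3\binom kh$. Let $Z$ be the $I$-projection of $W$. Suppose that some $I$-solution had $h$ shares in $Z$. Choosing a preimage in $W$ for each of them gives one of the sets $Q$. By uniqueness of interpolation, the $I$-solution agrees with $x_Q$ on all chunks in $I$. It therefore violates the clause chosen for $Q$, which is impossible. Hence $(I,Z)$ is a test, and its voter approves no member of $W$.

So $\varphi$ is satisfiable if and only if the rule gives all test voters positive utility. This can be checked in time $\mathrm{poly}(\nu)\,2^{3c\nu/h}$, contradicting ETH. ∎

Brill et al. (2022) allow a rule to return several tied committees and require only one of them to be good. The proof covers polynomial-time rules that list their tied committees, because the final check can be run on each of them.

When claims are known, the constant $t$ must depend on the rule. Any $t+1$ members of an IR committee represent all voters with claim at least $k-t$, and a set with this property can be found by trying $O(m^{t+1})$ possibilities.

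The electorate in Theorem 10 is very large compared with $k$, and this too is necessary. The following is a standard application of pipage rounding with a pessimistic estimator (Ageev and Sviridenko, 2004; Harvey and Olver, 2014).

**Proposition 11.** *Fix a rational $\varepsilon\in(0,1)$. Given an IR election and integers $d_i$ with $0\le d_i\le f_i$, one can find in polynomial time a committee $W$ such that, for all $i$,*
$$\frac{1+\varepsilon}{1-\varepsilon}\,u_i(W)+\Big(1+\frac1\varepsilon\Big)\ln n\ \ge\ d_i .$$

*Proof.* By linear programming, find $y\in[0,1]^C$ with $\sum_cy_c=k$ and $\sum_{c\in A_i}y_c\ge d_i$ for all $i$. Let
$$\Phi(y)=\sum_i(1+\varepsilon)^{d_i}\prod_{c\in A_i}(1-\varepsilon y_c).$$
Each term is at most $e^{\varepsilon d_i}e^{-\varepsilon d_i}=1$, so $\Phi(y)\le n$.

If $y$ is not integral, it has two fractional coordinates. Along the line on which one rises and the other falls by the same amount, $\Phi$ is concave. We can therefore move along this line until one of the two becomes integral, ending at a value of $\Phi$ that is no larger.

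After at most $m$ steps we reach a committee $W$ with $(1+\varepsilon)^{d_i}(1-\varepsilon)^{u_i(W)}\le n$ for all $i$. Take logarithms, and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ and $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$. ∎

## 4 Domain Restrictions

An election is *voter interval (VI)* if the voters can be ordered so that the supporters of each candidate are consecutive. Such an order can be found in polynomial time (Elkind and Lackner, 2015). On this domain, Brill et al. (2022) compute all claims and a $(2,4)$-IR committee efficiently, so the computational obstacles to a constant approximation disappear. The conflict with group proportionality remains, and we can measure it exactly.

**Theorem 12.** *Let $\alpha,\gamma\ge1$ be rational. There is a constant $\beta$ such that every VI election has a committee providing both $(\alpha,\beta)$-IR and $\gamma$-core stability if and only if*
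$$\alpha\ge2\qquad\text{and}\qquad\frac1\alpha+\frac1\gamma\le1 .$$
*In this case, such a committee with $\beta=2\alpha$ can be found in polynomial time.*

Our rule combines the two directions used by Brill et al. (2022) with the idea of letting equally spaced voters choose, which underlies the core-stable rule of Pierczyński and Skowron (2022).

*Proof.* Suppose first that both inequalities hold.

**The rule.** Let the voter order be $1,\dots,n$, and let voter $i$ own the real interval $(i-1,i]$. Identify each candidate with the interval owned by its supporters. Put $k_2=\lfloor k/\alpha\rfloor$ and $k_1=k-k_2$. The *right points* are $p_j=jn/(k_1+1)$ for $j\in[k_1]$. The *left points* are $jn/(k_2+1)$ for $j\in[k_2]$.

Process these points in any order. Each point selects a not yet selected candidate containing it, if there is one. A right point chooses one that extends furthest to the right, and a left point one that extends furthest to the left. Fill any remaining seats arbitrarily to obtain $W$. The following holds, as does its mirror image for left points.

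> (∗) If $c\notin W$ contains $p_j$, then $p_j$ selected a candidate $c_j$, and $c_j$ contains all points of $c$ to the right of $p_j$.

**Individual representation.** If $u_i(W)<f_i$, then $i$ approves an unelected candidate $(a,b]$ with $b-a\ge f_in/k$. By (∗), all right points in $(a,i)$ and all left points in $(i,b)$ selected candidates that $i$ approves. Since $\alpha\ge2$, points of either kind are spaced at most $\alpha n/k$ apart. Hence
$$u_i(W)\ge\frac{(i-a)k}{\alpha n}-1+\frac{(b-i)k}{\alpha n}-1\ge\frac{f_i}\alpha-2 .$$

**Core stability.** Suppose that all voters in a nonempty set $V$ strictly prefer $T$ to $W$. The right points cut $(0,n]$ into $k_1+1$ equal cells $(p_{j-1},p_j]$, where $p_0=0$ and $p_{k_1+1}=n$. In each cell that contains a point owned by a member of $V$, fix such a point $y_j$.

Going from left to right, we assign distinct members of $T$ to these cells. If $c_j$ exists and lies in $T$, assign it to cell $j$. Otherwise, assign a so far unassigned member of $T\setminus W$ that contains $y_j$.

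To see that one is available, consider a member of $T\setminus W$ that contains $y_j$ and was assigned to an earlier cell $j'$. It contains $y_{j'}$, and hence $p_{j'}$. By (∗), $c_{j'}$ exists and contains $y_j$. Since it was not assigned to cell $j'$, it lies in $W\setminus T$. So the number of already assigned members of $T\setminus W$ containing $y_j$ is at most the number of members of $W\setminus T$ containing $y_j$. As the owner of $y_j$ strictly prefers $T$, one is left.

At most $|T|$ cells therefore meet the intervals owned by $V$. Since $k_1\ge k-k/\alpha\ge k/\gamma$, we get $|V|\le|T|\,n/(k_1+1)<\gamma|T|\,n/k$.

**Necessity.** Let $k$ be a multiple of $g$. Consider the voter order
$$l_1,\dots,l_g,\ B_1,\dots,B_g,\ r_1,\dots,r_g,$$
where $l_j$ and $r_j$ are single voters and each $B_j$ is a block of $2k$ voters. For each $j$, there are $k$ candidates approved by the voters from $l_j$ through $B_j$, and $k$ candidates approved by the voters from $B_j$ through $r_j$. The $2g$ single voters number fewer than $n/k$, so
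$$f_{l_j}\ge\frac{jk}g-1,\qquad f_{r_j}\ge\frac{(g-j+1)k}g-1 .$$

Let $W$ provide $(\alpha,\beta)$-IR. For $g=1$, the voters $l_1$ and $r_1$ have disjoint ballots, so $\alpha k/2+\beta\ge k-1$. Letting $k$ grow gives $\alpha\ge2$, as in Brill et al. (2022).

For general $g$, the ballots of $l_{j-1}$, of $r_{j+1}$, and of the voters in $B_j$ are pairwise disjoint (omit $l_0$ and $r_{g+1}$). Hence every voter in every block has utility at most
$$k-\frac{(1-1/g)k-2-2\beta}{\alpha}.$$
The blocks together contain at least $(k-1)n/k$ voters and have $k$ common candidates. If $W$ is $\gamma$-core stable, one of these voters has utility at least $\lfloor(k-1)/\gamma\rfloor$. Letting first $k$ and then $g$ tend to infinity gives $1/\gamma\le1-1/\alpha$. ∎

## 5 Discussion

We have asked how much a rule can do for the individual members of cohesive groups when all their claims can be met at once. For polynomial-time rules under ETH, and for rules providing PJR+ or core stability, the asymptotic answer is the harmonic guarantee that is already available in every election. The way forward is to give the rule more information or more structure. Known claims that are much larger than $\log n$ can be nearly met in IR elections, and voter interval profiles allow an optimal compromise with the core.

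Several questions remain. Theorem 1 does not cover patterns with $H(\pi)=1$, and it does not determine the best guarantees for a fixed small $\ell$. We also do not know whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ in Theorem 8. By Corollary 9 and Proposition 11, doing so would rule out constant-factor approximations of claims, and thus of maximum balanced bicliques, under that assumption alone.
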